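\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[{#1}\right]}

\begin{document}
\title{A Short Proof of the Age Formulas for Discrete Time Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of information (AoI) records how old the newest update at a destination is. Tripathi, Talak, and Modiano found the peak and average age of the stable first come first serve (FCFS) Ber/G/1 queue. We give a short, self-contained proof of their theorem. By a known identity, the average age is the mean time until a new update is received. This mean depends on just two expectations of the workload, and one balance equation gives both. The proof uses no Pollaczek--Khinchine formula, no cross moment of delay and inter-arrival time, and no differentiation. The same argument gives the exact average age when the server takes i.i.d. vacations of finite mean. We also recover their formulas for the preemptive last come first serve (LCFS) and G/G/$\infty$ queues, for renewal arrivals with finite mean spacing.
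\end{abstract}

\section{Introduction}
A destination that follows a source through a queue always works with somewhat outdated information. Age of information (AoI) quantifies this by the time since the newest received update was generated. In~\cite{kaul}, its average was computed for several first come first serve (FCFS) queues in continuous time. In~\cite{ttm}, Tripathi, Talak, and Modiano turned to discrete time and obtained the peak and average age of the FCFS Ber/G/1 queue. They also studied vacations, preemptive last come first serve (LCFS) service, and infinitely many servers.

The Ber/G/1 proof in~\cite{ttm} follows~\cite{kaul} and starts from the cross moment of a packet's inter-arrival time and its system time. These variables are dependent. The moment is evaluated by summing a quadratic against geometric weights, quoting the Pollaczek--Khinchine formulas for the mean and the generating function of the system time, and differentiating the latter. In~\cite{inoue}, the cross moment is avoided by writing the age distribution in terms of the delay and peak age distributions. The M/G/1 average age then comes from inserting the Pollaczek--Khinchine transform and differentiating. In~\cite{kosta}, this method is carried over to discrete time.

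Age can also be studied by looking forward in time. In~\cite[Lemma~2]{champati}, its tail under periodic arrivals is expressed through the departure of the first packet generated after a given instant. The resulting identity between the stationary age and a forward delay appears in~\cite[Eq.~(12)]{parallel} for parallel servers. It also appears in~\cite[Eqs.~(20)--(21)]{cao}, the closest work to our approach, where it is combined with the workload to bound the age in finite buffer FCFS queues. Our Lemma~\ref{lem:fwd} is this identity. Our other ingredient is also known: it is the discrete form of the level crossing equation for the M/G/1 workload~\cite{benes,brill}.

In this work, we show that these two elementary facts, each proved here in a few lines, give the whole Ber/G/1 theorem of~\cite{ttm}. The workload at a fixed time is independent of the wait for the next arrival, so no dependence has to be resolved. Nor does the workload distribution have to be found, since the two expectations that we need can be read off the balance equation. Sections~\ref{sec:aoi} and~\ref{sec:bg1} contain the complete proof, whose only outside tool is the ergodic theorem.

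We then prove the other three theorems of~\cite{ttm} in the same way. For the queue with vacations, where~\cite{ttm} bounds the average age, we obtain its exact value.

\section{Age of Information}
\label{sec:aoi}
Slot $t$ is the interval $[t,t+1)$. Packets are generated at integer times, at most one at a time, and service times are positive integers. A packet whose service ends at time $t$ is held by the destination from time $t+\delta$ on, where $\delta\in\{0,1\}$ is a timing convention. Let $G(t)$ be the latest generation time among the packets held at time $t$. The age is $A(t)=t-G(t)$. We call $A(t)$ a peak if $G(t+1)>G(t)$, or equivalently if $A(t+1)\le A(t)$. As in~\cite{ttm},
\begin{align*}
A^{\text{p}} &\triangleq \limsup_{T\to\infty}
\frac{\sum_{t=1}^{T}A(t)\,\mathbb{I}_{A(t+1)\le A(t)}}{\sum_{t=1}^{T}\mathbb{I}_{A(t+1)\le A(t)}},\\
A^{\text{ave}} &\triangleq \limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}A(t).
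\end{align*}
All our formulas for these quantities hold almost surely, and the value $+\infty$ is allowed.

Changing $\delta$ from $0$ to $1$ replaces $A(t)$ by $A(t-1)+1$, and so adds one to both metrics. The FCFS formulas of~\cite{ttm} correspond to $\delta=1$, and its LCFS and infinite server formulas to $\delta=0$. We make the same choices.

We run each system in a stationary ergodic version indexed by $t\in\mathbb{Z}$. By the ergodic theorem, the time average of a nonnegative stationary ergodic sequence converges almost surely to its mean, finite or not. Let
\[
F\triangleq\min\{k\ge0: G(k)\ge0\}
\]
be the first time at which the destination holds a packet generated at time $0$ or later.

\begin{framed}
\begin{lemma}[see \cite{champati,parallel,cao}]
\label{lem:fwd}
In a stationary ergodic system, $A(0)$ and $F$ have the same distribution, and $A^{\text{ave}}=\EX{F}$.
\end{lemma}
\end{framed}
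\begin{IEEEproof}
For $k\ge0$, the events $\{F>k\}$ and $\{A(k)>k\}$ both equal $\{G(k)<0\}$. By stationarity, $\pr{F>k}=\pr{A(0)>k}$. The ergodic theorem gives $A^{\text{ave}}=\EX{A(0)}$.
\end{IEEEproof}

\section{Ber/G/1 Queue}
\label{sec:bg1}
Consider an FCFS queue in which each slot independently brings a packet with probability $\lambda>0$. Service times are i.i.d. copies of $S$, independent of the arrivals, and $\delta=1$. Write $\EX{S}=1/\mu$, $\rho=\lambda/\mu$, $q=1-\lambda$, and $L_S(x)=\EX{x^S}$.

\begin{framed}
\begin{theorem}[{\cite[Theorem~1]{ttm}}]
\label{thm:bg1}
If $\rho<1$, the Ber/G/1 queue has
\begin{equation}
\label{eq:peak}
A^{\text{p}}=\frac1\lambda+\frac1\mu+\frac{\lambda\EX{S^2}-\rho}{2(1-\rho)}
\end{equation}
and
\begin{equation}
\label{eq:ave}
A^{\text{ave}}=1+\frac1\mu+\frac{(1-\lambda)(1-\rho)}{\lambda L_S(1-\lambda)}+\frac{\lambda\EX{S^2}-\rho}{2(1-\rho)}.
\end{equation}
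\end{theorem}
\end{framed}

\begin{IEEEproof}
\textbf{1. Workload:}
Let $B_t$ be the service time of the packet generated at time $t$, with $B_t=0$ if there is none. The work $W_t$ left at time $t$ by earlier packets obeys
\[
W_{t+1}=(W_t+B_t-1)^+.
\]
Following~\cite{loynes}, take the solution $W_t=\max_{n\ge0}\sum_{j=1}^{n}(B_{t-j}-1)$, which is finite because $\EX{B_t}=\rho<1$. The system is then a time invariant function of the i.i.d. sequence $(B_t)$, so it is stationary and ergodic. Also, $W\triangleq W_0$ is independent of $B_0,B_1,\dots$

Let $p=\pr{W+B_0=0}$. For $k\ge1$, we have $W_1\ge k$ exactly when $W+B_0>k$. Since $W_1$ is distributed as $W$, it follows that for all $k\ge0$,
\[
\pr{W\ge k}=p\,\mathbb{I}_{k=0}+\pr{W+B_0>k}.
\]
Subtracting $\pr{W>k}$ gives
\begin{equation}
\label{eq:cross}
\pr{W=k}=p\,\mathbb{I}_{k=0}+\lambda\pr{W\le k<W+S},
\end{equation}
where $S$ is independent of $W$. Multiplying by any $f(k)\ge0$ and summing over $k$, we get
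\begin{equation}
\label{eq:bal}
\EX{f(W)}=p f(0)+\lambda\,\mathbb{E}\Bigg[\sum_{j=0}^{S-1}f(W+j)\Bigg].
\end{equation}

The choice $f=1$ gives $p=1-\rho$.

The choice $f(k)=q^k$, together with $\lambda\sum_{j=0}^{S-1}q^j=1-q^S$, gives $\EX{q^W}=p+\EX{q^W}(1-L_S(q))$. Hence
\begin{equation}
\label{eq:qW}
\EX{q^W}=\frac{1-\rho}{L_S(q)}.
\end{equation}

The choice $f(k)=k$ gives $\EX{W}=\rho\EX{W}+c$, where $c=\lambda\EX{S(S-1)}/2$. If $c=\infty$, then $\EX{W}=\infty$. If $c<\infty$, then $\EX{W}<\infty$, because $f(k)=\min(k,m)$ satisfies $f(W+j)\le f(W)+j$ and so gives $(1-\rho)\EX{\min(W,m)}\le c$ for every $m$. In both cases,
\begin{equation}
\label{eq:EW}
\EX{W}=\frac{c}{1-\rho}=\frac{\lambda\EX{S^2}-\rho}{2(1-\rho)}.
\end{equation}

\textbf{2. Peak Age:}
Let $-X$ be the last generation time before $0$, so that $\EX{X}=1/\lambda$. A packet generated at time $0$ ends service at time $W+B_0$ and produces the peak $X+W+B_0$. Every packet produces one peak, in order of generation. Apply the ergodic theorem to the number of packets generated at times $1,\dots,T$ and to the sum of their peaks. As $(X,W)$ is independent of $B_0$, this gives
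\[
A^{\text{p}}=\EX{X+W+B_0\mid B_0>0}=\frac1\lambda+\EX{W}+\frac1\mu,
\]
which is~\eqref{eq:peak} by~\eqref{eq:EW}.

\textbf{3. Average Age:}
Let $R$ be the first generation time at or after $0$, and let $S$ be that packet's service time. The packet enters service as soon as it has arrived and the old work is finished. Therefore
\begin{equation}
\label{eq:F}
F=1+S+\max(W,R),
\end{equation}
where $S$, $W$, and $R$ are independent. Since $\pr{R>k}=q^{k+1}$, every integer $w\ge0$ satisfies
\[
\EX{\max(w,R)}=w+\sum_{k\ge w}q^{k+1}=w+\frac{q^{w+1}}{\lambda}.
\]
Lemma~\ref{lem:fwd} now yields
\[
A^{\text{ave}}=1+\frac1\mu+\EX{W}+\frac q\lambda\EX{q^W},
\]
which is~\eqref{eq:ave} by~\eqref{eq:qW} and~\eqref{eq:EW}.
\end{IEEEproof}

The stationary start is no restriction. From any finite backlog, the workload reaches $0$ in finite time because $\rho<1$. The queue then evolves like the stationary one conditioned on $\{W=0\}$, and the next delivery erases the initial age. This event has probability at least $1-\rho>0$, so the almost sure limits are unchanged.

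The proof also explains the term of~\eqref{eq:ave} that contains $L_S$. It is $\EX{(R-W)^+}$, the mean time for which the server, having cleared the old work, waits for a new packet.

\section{Ber/G/1 Queue with Vacations}
Now suppose that whenever the server is free and no packet is present, it leaves for a vacation. A packet generated at that very instant counts as present. Vacation lengths are i.i.d. copies of a positive integer variable $V$, independent of arrivals and services, and $L_V(x)=\EX{x^V}$. Additive decompositions are classical for such queues~\cite{fuhrmann}, and were used in~\cite{kumar} to compute average age in a continuous time model with several sources. The next statement contains~\cite[Theorem~2]{ttm}, which gives the peak age and the inequality.

\begin{framed}
\begin{theorem}
\label{thm:vac}
If $\rho<1$ and $\EX{V}<\infty$, the peak and average age with vacations are obtained by adding
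\[
v\triangleq\frac{\EX{V^2}}{2\EX{V}}-\frac12
\]
to the right sides of~\eqref{eq:peak} and~\eqref{eq:ave}, respectively. Moreover, $A^{\text{ave}}\le A^{\text{p}}$.
\end{theorem}
\end{framed}

\begin{IEEEproof}
\textbf{1. Workload:}
Let $W_t$ also include the remainder of any vacation begun before $t$. With i.i.d. copies $V_t$ of $V$,
\[
W_{t+1}+1=W_t+B_t+V_t\,\mathbb{I}_{W_t+B_t=0}.
\]
This Markov chain can reach $0$ from every state. It has drift $\rho-1<0$ at each positive state, and a jump of finite mean from $0$. By Foster's criterion~\cite{meyn}, it hits $0$ almost surely and is positive recurrent on the class of $0$. We use its stationary version, which is ergodic. Other initial states are handled as in Section~\ref{sec:bg1}.

With $p$ defined as before, the recursion gives
\[
\pr{W\ge k}=p\,\pr{V>k}+\pr{W+B_0>k}.
\]
Thus~\eqref{eq:bal} holds with $pf(0)$ replaced by $p\,\mathbb{E}\big[\sum_{j=0}^{V-1}f(j)\big]$. The same choices of $f$, with the same truncation, give
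\begin{align}
p\,\EX{V}&=1-\rho, \label{eq:vp}\\
L_S(q)\EX{q^W}&=p\,(1-L_V(q))/\lambda, \label{eq:vq}\\
(1-\rho)\EX{W}&=c+p\,\EX{V(V-1)}/2. \nonumber
\end{align}
In particular, $\EX{W}=c/(1-\rho)+v$.

\textbf{2. Peak Age:}
A packet generated at time $0$ still enters service at time $W$. So $A^{\text{p}}=1/\lambda+\EX{W}+1/\mu$, as before.

\textbf{3. Average Age:}
If $R\le W$, the packet generated at $R$ enters service at $W$. Otherwise, which has probability $q\EX{q^W}$, a run of vacations starts at $W$, and the packet enters service when this run ends. These vacations form i.i.d. trials, each of which sees an arrival, and so ends the run, with probability $1-L_V(q)$. By Wald's identity, the run has mean length $\EX{V}/(1-L_V(q))$. Using~\eqref{eq:vp} and~\eqref{eq:vq},
\begin{align*}
\EX{F}&=1+\frac1\mu+\EX{W}+\frac{q\EX{q^W}\EX{V}}{1-L_V(q)}\\
&=1+\frac1\mu+\EX{W}+\frac{q(1-\rho)}{\lambda L_S(q)},
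\end{align*}
and Lemma~\ref{lem:fwd} gives the average age.

Finally, $(1-\lambda)^S\ge1-\lambda S$ implies $L_S(q)\ge1-\rho$. The last term above is therefore at most $q/\lambda=1/\lambda-1$, which proves $A^{\text{ave}}\le A^{\text{p}}$.
\end{IEEEproof}

Since $\EX{V^2}\ge\EX{V}^2$, constant vacations minimize the average age among all vacation distributions with a given integer mean. This was observed numerically in~\cite{ttm}.\footnote{We neither use nor recover the additional bounds in Appendix~B of~\cite{ttm}. The lower bound there cannot hold as printed: for $S=V=1$ and $\lambda=1/2$ it equals $6$, whereas $A^{\text{ave}}=A^{\text{p}}=3$.}

\section{LCFS Queues}
\label{sec:lcfs}
Consider a single server that always works on the newest packet present, and take $\delta=0$. Inter-generation times are i.i.d. copies of a positive integer variable $X$ with finite mean. Service times are i.i.d. copies of $S$, independent of the arrivals.

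We use the stationary version of this renewal input, which is ergodic. Its first generation time $R\ge0$ has $\pr{R=k}=\pr{X>k}/\EX{X}$, so
\begin{equation}
\label{eq:R}
\EX{R}=\frac{\EX{X^2}}{2\EX{X}}-\frac12.
\end{equation}
Starting with a packet at time $0$ amounts to conditioning on $\{R=0\}$. This event has positive probability, so the limits are the same. Number the packets $1,2,\dots$ from time $R$ on. Let $S_k$ be the service time of packet $k$, and let $X_k$ be the gap that follows its generation.

\begin{framed}
\begin{theorem}[{\cite[Theorem~3]{ttm}}]
If $\EX{X}<\infty$ and $\theta\triangleq\pr{S\le X}>0$, the preemptive LCFS G/G/1 queue has
\begin{align*}
A^{\text{p}}&=\frac{\EX{X}+\EX{S\,\mathbb{I}_{S\le X}}}{\theta}-1,\\
A^{\text{ave}}&=\frac{\EX{X^2}}{2\EX{X}}+\frac{\EX{\min(X,S)}}{\theta}-\frac12.
\end{align*}
\end{theorem}
\end{framed}

\begin{IEEEproof}
Call packet $k$ successful if $S_k\le X_k$. Any other packet can leave only after a newer one, and so has no effect on $G$. The age is thus a time invariant function of the input, whatever the load.

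\textbf{1. Peak Age:}
The peak of a successful packet $k$ is $S_k-1$ plus the time between its generation and that of the previous successful packet. By the strong law of large numbers, successful packets are generated at rate $\theta/\EX{X}$, so these spacings average to $\EX{X}/\theta$. Their service times average to $\EX{S\,\mathbb{I}_{S\le X}}/\theta$.

\textbf{2. Average Age:}
Let $N\ge1$ be the index of the first successful packet, so that $\EX{N}=1/\theta$. Then
\[
F=R+\sum_{k=1}^{N-1}X_k+S_N=R+\sum_{k=1}^{N}\min(X_k,S_k).
\]
Wald's identity,~\eqref{eq:R}, and Lemma~\ref{lem:fwd} finish the proof.
\end{IEEEproof}

For the continuous time formulas, and a decomposition of the age in that setting, see~\cite{inoue}.

\section{Infinite Servers}
Keep the input and timing of Section~\ref{sec:lcfs}, but give each packet a server of its own.

\begin{framed}
\begin{theorem}[{\cite[Theorem~4]{ttm}}]
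If $\EX{X}<\infty$, the G/G/$\infty$ queue has
\[
A^{\text{ave}}=\frac{\EX{X^2}}{2\EX{X}}+\mathbb{E}\Bigg[\min_{l\ge0}\Bigg\{\sum_{k=1}^{l}X_k+S_{l+1}\Bigg\}\Bigg]-\frac12.
\]
\end{theorem}
\end{framed}

\begin{IEEEproof}
Packet $l+1$ is held from time $R+\sum_{k=1}^{l}X_k+S_{l+1}$ on, and $F$ is the least of these times. Apply Lemma~\ref{lem:fwd} and~\eqref{eq:R}.
\end{IEEEproof}

Here and in the LCFS queue, the discretization term $-\frac12$ noted in~\cite{ttm} comes from the mean residual time~\eqref{eq:R}.

\section{Conclusion}
In the stable FCFS Ber/G/1 queue, the stationary age is distributed as $1+S+\max(W,R)$, with independent service time $S$, workload $W$, and geometric wait $R$. Together with one balance equation for $W$, this proves the age formulas of~\cite{ttm} without solving for the delay distribution. The same steps show that i.i.d. vacations of finite mean raise the peak and average age by the same amount. The forward delay $F$ also gives the average age of the preemptive LCFS and infinite server queues directly.

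\end{document}
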